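# A Short Proof of Global Convergence for Alexandrov's Multilevel Algorithm for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Alexandrov's multilevel trust region algorithm processes the constraints block by block and evaluates its steps with a merit function that has nested penalty parameters. Her main theorem states that, under smoothness, boundedness and uniform rank assumptions, the algorithm meets its first order stopping test for every positive tolerance. We give a short, self-contained proof for any number of blocks, with the same algorithm and assumptions. As in the original proof, a rejected step must shrink the trust region. The argument is one induction, which bounds the ratio of the accumulated constraint violation to the trust region radius. Its last stage bounds the penalty parameters from above, and the radius and the predicted reduction from below.

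## 1 Preliminaries

This paper concerns the following problem.

**Problem EQC:**
$$\text{minimize } f(x)\quad\text{subject to } C(x)=0,$$
where $f:\mathbb R^n\to\mathbb R$, $C:\mathbb R^n\to\mathbb R^m$, $m\le n$, and $C$ is divided into blocks $C_1,\dots,C_M$.

Section 2 states the multilevel algorithm of Alexandrov [1]. Section 3 proves its global convergence, and Section 4 compares the proof with the original.

### 1.1 General Introduction

A trial step of the algorithm consists of $M+1$ substeps, one for each constraint block and one for the objective. Each substep preserves the linearizations of the earlier blocks, but it may worsen the later blocks and the objective. A separate penalty parameter for each block compensates for this.

The main result of [1], Theorem 4.3, is finite termination for every positive tolerance. It assumes that the functions, their first two derivatives and the model Hessians are bounded, and that the restricted block Jacobians have uniformly full rank with respect to bounded null space bases.

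The difficulty is a circular dependence. Small radii permit large penalty parameters, while large penalty parameters cause rejections and hence small radii. We break the circle by studying the ratio
$$\frac{\|C_1(x)\|+\dots+\|C_k(x)\|}{\delta},$$
where $\delta$ is the radius. Suppose this ratio is bounded for the first $k-1$ blocks. If the $k$-th ratio set a very large record, then the trial made a fixed number of rejections earlier would have been accepted. The objective enters the same induction as one more block.

### 1.2 Historical Background

The algorithm globalizes and extends the methods of Brown [5] and Brent [4]. Its analysis in [1] builds on the theory of Maciel [9] and of Dennis, El-Alem and Maciel [7], who treat the constraints as a single block. Related multilevel methods appear in [2] and [3]. For arbitrary $M$, the only earlier proof known to us is the one in [1].

Several of our ingredients are inherited:

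- The Cauchy decrease estimate is Powell's [10], and the penalty update comes from El-Alem [8].
- Resetting the radius after a successful step is credited in [1] to Maciel [9]; see also Zhang, Kim and Lasdon [11].
- Looking back over rejected trials is a device of [7] and [1], and [1] already bounds the penalty parameters in the order of the blocks.
- Comparing the radius with a stationarity measure is familiar in unconstrained minimization; see, for example, [6].

Lemmas 3.1 and 3.2 and estimate (3.5) below have counterparts in [1], and we prove them again. The contribution of this paper is inequality (3.4) and the record argument of Lemma 3.4.

### 1.3 Notation

Norms are Euclidean. A *trial* is one pass through the outer loop, whether its step is accepted or rejected. The trial number is a superscript $i$, omitted when possible. We write $u\lesssim v$, or $v\gtrsim u$, if $u\le Kv$ for a positive constant $K$ independent of the trial. Constants may depend on the tolerance $\epsilon$.

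A trial starts at $y_0=x$ and visits the points $y_k=y_{k-1}+s_k$, ending at $x_+=y_{M+1}$. For $1\le k\le M$ let
$$J_k=\nabla C_k(y_{k-1})^T,\qquad \mathcal N_k=\ker J_1\cap\dots\cap\ker J_k .$$
The columns of $P_k$ form a basis of $\mathcal N_k$. We set $\mathcal N_0=\mathbb R^n$, $P_0=I$ and $A_k=J_kP_{k-1}$.

## 2 The Multilevel Algorithm for Equality Constrained Optimization

This section restates Algorithm 3.2 of [1], together with its subroutines, Algorithms 2.4 and 3.3. As in [1, §2.2.5], all substeps use the same radius.

### 2.1 The Merit Function and Reductions

For $k\le M$ define a function, its model and a stationarity measure by
$$\varphi_k=\|C_k\|^2,\qquad m_k(s)=\|C_k(y_{k-1})+J_ks\|^2,\qquad \chi_k=\|C_k(y_{k-1})\|.$$
For the objective, with a Hessian approximation $H$, define
$$\varphi_{M+1}=f,\qquad m_{M+1}(s)=f(y_M)+\nabla f(y_M)^Ts+\tfrac12s^THs,\qquad \chi_{M+1}=\|P_M^T\nabla f(y_M)\|.$$
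In both cases $m_k(0)=\varphi_k(y_{k-1})$.

Given penalty parameters $\rho_1,\dots,\rho_M\ge1$, the merit function is
$$\Phi=\sum_{k=1}^{M+1}w_k\varphi_k,\qquad w_k=\rho_k\cdots\rho_M,\quad w_{M+1}=1 .$$
With $p_0=0$ and $\rho_0=1$, the reductions predicted for block $k$ and for the first $k$ blocks are
$$a_k=\varphi_k(x)-m_k(s_k),\qquad p_k=a_k+\rho_{k-1}p_{k-1}.$$
The total predicted and actual reductions are
$$pred=p_{M+1}=\sum_{k=1}^{M+1}w_ka_k,\qquad ared=\Phi(x)-\Phi(x_+).$$
All of these use the penalty parameters as updated in the current trial.

### 2.2 The Statement of the Algorithm

The *Cauchy decrease* for block $k$ is the largest decrease of $v\mapsto m_k(P_{k-1}v)$ along its steepest descent ray from $0$, subject to $\|P_{k-1}v\|\le\delta$. A substep satisfies the *Fraction of Cauchy Decrease* (FCD) condition if $s_k\in\mathcal N_{k-1}$, $\|s_k\|\le\delta$, and $m_k(0)-m_k(s_k)$ is at least a fixed positive fraction of the Cauchy decrease.

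For $k\le M$, the *Brent step* is the shortest minimizer of $m_k$ on $\mathcal N_{k-1}$. It satisfies the FCD condition whenever its length is at most $\delta$.

**Algorithm 2.1** Given $x^0$, positive $\delta^0,\delta_{min},\delta_{max},\epsilon$, and constants $0<\eta_1<\eta_2<1$, $0<\alpha_1<1<\alpha_2$, $\beta\in(0,1)$, set every $\rho_k=1$ and repeat:

1. **Substeps.** For $k=1,\dots,M$, let $s_k$ be the Brent step if its length is at most $\delta$, and any FCD substep otherwise. Let $s_{M+1}$ be any FCD substep.
2. **Stopping test.** Stop if $\chi_k\le\epsilon$ for all $k=1,\dots,M+1$.
3. **Penalty parameters.** For $k=1,\dots,M+1$ in turn: if $a_k+\frac12\rho_{k-1}p_{k-1}<0$, set
$$\rho_{k-1}\leftarrow\beta-2a_k/p_{k-1};\tag{2.1}$$
in either case, compute $p_k$.
4. **Step evaluation.** Let $r=ared/pred$.
   - If $r<\eta_1$, reject: keep $x$ and set $\delta\leftarrow\alpha_1\delta$.
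   - If $\eta_1\le r<\eta_2$, accept: set $x\leftarrow x_+$ and $\delta\leftarrow\max\{\delta_{min},\delta\}$.
   - If $r\ge\eta_2$, accept: set $x\leftarrow x_+$ and $\delta\leftarrow\min\{\delta_{max},\max\{\delta_{min},\alpha_2\delta\}\}$.

The radii are bounded above. The first trial, and every trial that follows an acceptance, has radius at least $\delta_*=\min\{\delta^0,\delta_{min},\delta_{max}\}$.

The range printed in [1] is $\alpha_1\in(0,1]$, but the proof there also uses $\alpha_1<1$, and the endpoint must be excluded. For example, take $C(x)=x_1$, $f(x)=x_2^2$, $x^0=(0,1)$, $P_1=(0,1)^T$, $H=0$, $\delta^0=2$ and $\epsilon=1$. The step $(0,-2)$ has $ared=0$ and $pred=4$, so with $\alpha_1=1$ it is rejected forever.

## 3 Global Convergence Theory

### 3.1 Assumptions

**A1:** All points $y_k^i$ lie in a convex set $\Omega$, and $f,C\in C^2(\Omega)$.

**A2:** The functions $f$ and $C$ and their first and second derivatives are bounded on $\Omega$. The matrices $H$ are uniformly bounded.

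**A3:** Each $A_k$ has full row rank, and the matrices $P_k$ and $(A_kA_k^T)^{-1}$ are uniformly bounded.

These are contained in assumptions AO1, AO2 and AO5 of [1], and they are in force from now on. Continuity of the bases, required in AO4, is not needed.

### 3.2 Technical Lemmas

The first lemma collects the standard estimates for a single substep.

**Lemma 3.1** Let $h(t)=t\min\{t,\delta\}$. At every trial,
$$\|s_k\|\lesssim\chi_k\qquad(1\le k\le M),\tag{3.1}$$
$$m_k(0)-m_k(s_k)\gtrsim h(\chi_k)\qquad(1\le k\le M+1).\tag{3.2}$$

**Proof:** For $k\le M$, the matrix $A_k^\dagger=A_k^T(A_kA_k^T)^{-1}$ is bounded, and $m_k$ vanishes at $-P_{k-1}A_k^\dagger C_k(y_{k-1})$. This vector is at least as long as the Brent step, which is at least as long as $s_k$. This proves (3.1).

Let $g$ be the gradient of $v\mapsto m_k(P_{k-1}v)$ at $0$. For $k\le M$ we have $(A_k^\dagger)^Tg=2C_k(y_{k-1})$, and for $k=M+1$ we have $\|g\|=\chi_k$. Thus $\|g\|\gtrsim\chi_k$.

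Let the constant $b\ge1$ bound $\|P_{k-1}\|$ and the Hessian of this quadratic. If $g\ne0$, put $t=\min\{\|g\|,\delta\}/b$. The point $v=-tg/\|g\|$ satisfies $\|P_{k-1}v\|\le\delta$ and lowers the quadratic by at least
$$t\|g\|-\tfrac12bt^2\ge\tfrac12t\|g\|\gtrsim h(\chi_k).$$
The FCD condition gives (3.2). If $g=0$, then $\chi_k=0$ and (3.2) is immediate. □

The second lemma records what the penalty update guarantees.

**Lemma 3.2** At a trial that fails the stopping test, Step 3 is well defined and $pred>0$. A penalty parameter that changes increases by at least $\beta$. For $1\le k\le M+1$,
$$p_k\ge a_k,\qquad p_k\ge\tfrac12\rho_{k-1}p_{k-1}\ge0,\qquad pred\ge2^{-M}w_kp_k.\tag{3.3}$$

**Proof:** We show by induction that $p_k\ge0$, with equality only if $\chi_1=\dots=\chi_k=0$. This is trivial for $k=0$.

If $p_{k-1}>0$, then (2.1), when invoked, raises $\rho_{k-1}$ by at least $\beta$. Whether or not it is invoked, $p_k\ge\frac12\rho_{k-1}p_{k-1}>0$.

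If $p_{k-1}=0$, then $y_{k-1}=x$ by (3.1), so $a_k\gtrsim h(\chi_k)\ge0$ by (3.2). No update occurs, and $p_k=a_k$ vanishes only if $\chi_k=0$.

This completes the induction, and gives $pred>0$ and the first two parts of (3.3). Iterating the second part gives the third. □

### 3.3 The Behavior of the Model

Define
$$E_k=\sum_{j=1}^k\|C_j(x)\|\quad(0\le k\le M),\qquad E_{M+1}=\epsilon,\qquad q_k=\max\{1,E_k/\delta\}.$$
The $E_k$ are bounded, and **a rejection does not change them**. The next lemma estimates the predicted reduction and its error in these terms.

**Lemma 3.3** There are constants $c,K>0$ such that, at every trial that fails the stopping test,
$$a_k\ge c\,\frac{E_k^2}{q_k}-Kq_kE_{k-1}^2\qquad(1\le k\le M+1),\tag{3.4}$$
$$|ared-pred|\lesssim\delta^2\sum_{j=1}^{M+1}w_j(E_j+\delta).\tag{3.5}$$

**Proof:** We first show that $\|y_k-x\|\lesssim E_k$ for $0\le k\le M$. This holds for $k=0$. If it holds for $k-1$, then $\|C_k(y_{k-1})-C_k(x)\|\lesssim E_{k-1}$, since $C_k$ is Lipschitz on $\Omega$. Hence $|\chi_k-E_k|\lesssim E_{k-1}$. By (3.1), $\|s_k\|\lesssim\chi_k\lesssim E_k$, and the claim holds for $k$.

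Next, for all $1\le k\le M+1$,
$$E_k-\chi_k\lesssim E_{k-1},\qquad|\varphi_k(x)-\varphi_k(y_{k-1})|\lesssim E_kE_{k-1}.\tag{3.6}$$
For $k\le M$, the first estimate was just proved, and the second follows by factoring a difference of squares. For $k=M+1$, failure of the stopping test gives
$$\epsilon-\chi_{M+1}\le\chi_1+\dots+\chi_M\lesssim E_M.$$
The second estimate then holds because $f$ is Lipschitz and $E_{M+1}=\epsilon$ is a constant.

The function $h$ is increasing, has slope at most $2E_k$ on $[0,E_k]$, and satisfies $h(E_k)=E_k^2/q_k$. So (3.6) gives $h(E_k)-h(\chi_k)\lesssim E_kE_{k-1}$. By (3.2) and (3.6), there are constants $c,L>0$ with
$$a_k=[m_k(0)-m_k(s_k)]+[\varphi_k(x)-\varphi_k(y_{k-1})]\ge2c\,\frac{E_k^2}{q_k}-LE_kE_{k-1}.$$
Now (3.4) follows from $LE_kE_{k-1}\le cE_k^2/q_k+L^2q_kE_{k-1}^2/(4c)$.

For (3.5), write
$$pred-ared=\sum_{j=1}^{M+1}w_j[\varphi_j(x_+)-m_j(s_j)].$$
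For $j\le M$ let $z=C_j(y_{j-1})+J_js_j$, so that $m_j(s_j)=\|z\|^2$ and $\|z\|\le\chi_j\lesssim E_j$. The substeps after $s_j$ lie in $\ker J_j$, and $\|x_+-y_{j-1}\|\le(M+1)\delta$. Taylor's theorem therefore gives $\|C_j(x_+)-z\|\lesssim\delta^2$. Since $\delta$ is bounded,
$$|\varphi_j(x_+)-m_j(s_j)|\lesssim(E_j+\delta^2)\delta^2\lesssim(E_j+\delta)\delta^2 .$$
For $j=M+1$, Taylor's theorem bounds the same difference by a constant times $\delta^2$, and $\delta^2\lesssim E_{M+1}\delta^2$. □

### 3.4 The Behavior of the Penalty Parameters and the Radius

The following lemma is the core of the proof.

**Lemma 3.4** Suppose the algorithm never stops. Then for each $k=0,\dots,M+1$, the quantities $q_k$ and $\rho_j$ $(j<k)$ are bounded over all trials, and $p_k\gtrsim E_k^2$.

**Proof:** For $k=0$ we have $q_0=1$ and $p_0=E_0=0$. Assume the assertion for $k-1$, and let $Q^i=\max_{l\le i}q_k^l$.

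**Step 1: The penalty parameter.** Whenever $\rho_{k-1}$ is raised, (2.1), (3.4) and the induction hypothesis show that its new value is at most
$$\beta+2Kq_kE_{k-1}^2/p_{k-1}\lesssim q_k .$$
Since its initial value is $1$,
$$\rho_{k-1}^i\lesssim Q^i.\tag{3.7}$$

**Step 2: The ratio $q_k$.** Let $B$ bound $q_{k-1}$. Fix an integer $N\ge1$ so large that $\theta=\alpha_1^N$ satisfies $KB^2\theta^2\le c/2$.

Suppose $q_k$ is unbounded. Then there are trials $i$ at which $Q:=q_k^i=Q^i$ is arbitrarily large. For large $Q$, the radius $\delta^i=E_k^i/Q$ is below $\theta\delta_*$. Hence the $N$ trials preceding trial $i$ exist and were all rejected.

In the rest of this step, symbols without a superscript refer to the rejected trial $i-N$. It has the same $x$, and so the same $E_j$, as trial $i$. Its radius is $\delta=\delta^i/\theta$. For $Q>1/\theta$ we thus have
$$E_{k-1}\le B\theta\delta,\qquad q_k=E_k/\delta=\theta Q .$$
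By (3.4), $a_k\ge(c-KB^2\theta^2)E_k\delta\ge\frac c2E_k\delta$. Then (3.3) gives
$$pred\gtrsim w_kE_k\delta .$$

Each term $w_j(E_j+\delta)$ in (3.5) is at most a constant times $w_k$:

- For $j\ge k$, we have $w_j\le w_k$, and $E_j+\delta$ is bounded.
- For $j<k$, the induction hypothesis and (3.7) give $w_j=\rho_j\cdots\rho_{k-1}w_k\lesssim Qw_k$. Also $E_j\le E_{k-1}\lesssim\delta$, and $Q\delta=E_k/\theta$ is bounded.

Since the trial was rejected,
$$1-\eta_1<\frac{|ared-pred|}{pred}\lesssim\frac{w_k\delta^2}{w_kE_k\delta}=\frac1{\theta Q}.$$
The implied constant is independent of $Q$, so this is false for large $Q$. Therefore $q_k$ is bounded, and by (3.7) so is $\rho_{k-1}$.

**Step 3: The predicted reduction.** Since $q_k$ is bounded and $a_k\le p_k$, inequality (3.4) gives $E_k^2\lesssim p_k+E_{k-1}^2$. The induction hypothesis and (3.3) give $E_{k-1}^2\lesssim p_{k-1}\le2p_k$. Hence $p_k\gtrsim E_k^2$. □

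### 3.5 The Global Convergence Theorem

We can now prove Theorem 4.3 of [1].

**Theorem 3.1** Under A1–A3, for every $\epsilon>0$, Algorithm 2.1 stops after finitely many trials. That is, at some trial
$$\|C_k(y_{k-1})\|\le\epsilon\quad(k=1,\dots,M)\qquad\text{and}\qquad\|P_M^T\nabla f(y_M)\|\le\epsilon .$$

**Proof:** Suppose not, and apply Lemma 3.4 with $k=M+1$.

The penalty parameters are bounded, and each change adds at least $\beta$. So $\Phi$ is a fixed function from some trial on. The radius $\delta\ge\epsilon/q_{M+1}$ is bounded away from zero, so infinitely many trials are accepted. Each of them lowers $\Phi$ by
$$ared\ge\eta_1p_{M+1}\gtrsim\epsilon^2,$$
while rejected trials leave $x$ unchanged. Hence $\Phi(x^i)\to-\infty$. This is impossible, because $\Phi\ge f$ and $f$ is bounded below on $\Omega$. □

Rejected trials are counted, so the theorem also excludes an endless sequence of rejections.

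### 3.6 Corollaries

To express stationarity at the outer iterates, the bases must not degenerate. Assumption AO4 of [1] asks that they be bounded away from zero. We use this in the form $\|P_Mv\|\gtrsim\|v\|$ for all $v$, which holds for both the orthonormal and the reduced bases considered there.

**Corollary 3.1** Assume A1–A3 and $\|P_Mv\|\gtrsim\|v\|$. Let $P(x)$ be a uniformly bounded basis matrix of $\ker\nabla C(x)^T$. If Algorithm 2.1 is run with $\epsilon=0$, then either it stops at a stationary point of Problem EQC, or
$$\liminf_{i\to\infty}\big[\|P(x^i)^T\nabla f(x^i)\|+\|C(x^i)\|\big]=0 .$$

**Proof:** If all $\chi_k$ vanish at some trial, then $y_0=\dots=y_M=x$ by (3.1), and $x$ is stationary. Otherwise, Theorem 3.1 gives a subsequence of trials along which every $\chi_k\to0$. Along it, (3.1) gives $y_k-x\to0$ for $k\le M$, and hence $C(x)\to0$.

Let $u_0$ be a unit vector in $\ker\nabla C(x)^T$. All limits below are uniform in $u_0$. Since $\nabla C$ is Lipschitz, $J_ku_0\to0$. Define
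$$u_k=u_{k-1}-P_{k-1}A_k^\dagger J_ku_{k-1}.$$
By induction, $u_k\in\mathcal N_k$ and $u_k-u_0\to0$. So $u_M=P_Mv$ with $v$ bounded, and
$$\nabla f(x)^Tu_0=v^TP_M^T\nabla f(y_M)+o(1)\to0 .$$
Since $P(x)$ is bounded, $P(x)^T\nabla f(x)\to0$. □

The equation solver of [1] (Algorithm 2.2 there) is the case $m=n$, $C=F$, $f=0$, $H=0$. Indeed, then $s_{M+1}=0$, $a_{M+1}=0$, and $\rho_M$ stays equal to $1$. Theorem 3.1 and Corollary 3.1 therefore apply to it under A1–A3.

## 4 Conclusions

In [1], the main theorem rests on eleven lemmas and two auxiliary theorems of Chapter 4. That route includes:

- a tree of cases for the product of a penalty parameter and the radius (Lemma 4.10);
- a three-case analysis of rejected steps for each block (Lemma 4.11), repeated for the radius (Theorem 4.1);
- a separate proof that some step is accepted (Theorem 4.2);
- a final extraction of nested subsequences (Theorem 4.3).

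Here these are replaced by Lemma 3.4 and the few lines that prove Theorem 3.1.

The saving comes from (3.4). Its counterparts in [1], Lemmas 4.7 and 4.8, apply only to a block that itself violates the stopping test, and only when the earlier blocks are below certain thresholds. Inequality (3.4) holds for every block at every nonterminal trial, so one induction step serves all the constraint blocks and the objective.
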